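# Sharp degree thresholds for universality of ratios of characteristic polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akemann and Fyodorov derived universal limits for ratios of characteristic polynomials in unitary ensembles with a potential $V$ of fixed degree $d$. We determine how fast $d$ may grow with the matrix size $N$. We consider even one-cut polynomial potentials whose equilibrium density is at least a fixed multiple of the semicircle. The ratios have equally many determinants in numerator and denominator, each normalised by $e^{-NV/2}$. Universality holds uniformly at the hard edge, or at a fixed bulk point, if and only if $d=o(N^{2/3})$. At the soft edge it holds if and only if $d=o(N^{4/21})$. At these degrees we construct potentials whose density never falls below $1-\varepsilon$ times the semicircle, but whose local limits are those of multicritical models. If only the customary exponential factor is removed from the ratios, the thresholds are $N^{1/2}$ and $N^{1/12}$.

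## 1 Introduction

Averaged ratios of characteristic polynomials generate the resolvent correlations of a random matrix. They also serve as partition functions with fermionic and bosonic flavours. For unitary invariant ensembles, Fyodorov and Strahov [2] expressed them through orthogonal polynomials and their Cauchy transforms. Their use in physics rests on microscopic universality: on the scale of the level spacing, the potential should enter only through the unit of length.

In the bulk this was proved by Strahov and Fyodorov [3]. Akemann and Fyodorov [1] treated the origin (the "hard edge"), the bulk and the soft edge together. They showed that the wave functions of the polynomials and of their Cauchy transforms obey the same differential equation whenever $N>d-2$. They then took its large-$N$ limit at fixed degree $d$, assuming a single cut and no multicritical zeros of the density. Rigorous results at the edges followed in [4, 5], and Breuer and Strahov [6] treated the bulk for fixed measures under local assumptions.

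For the correlation kernel, the Riemann–Hilbert analysis of [7] has been made uniform near a given convex analytic potential [8]. Levin and Lubinsky [9] allow $N$-dependent potentials in the bulk under equicontinuity assumptions. Other kernels are known to appear where the limiting density vanishes to higher order [10, 11, 12] or is singular [13].

The exact equation of [1] remains valid for degrees as large as $N$. Our goal is to find out how much of this range survives in the universality statement. We keep the hypotheses of [1], making the absence of zeros uniform in $N$, and find the exact thresholds $N^{2/3}$ and $N^{4/21}$. If the density is also bounded above by a fixed multiple of the semicircle, they rise to $N$ and $N^{1/3}$, and $L^p$ bounds interpolate between the two cases. To our knowledge neither the counterexamples nor the matching positive results were known.

The densities in question need not be bounded or equicontinuous in $N$, so we do not use asymptotics of orthogonal polynomials. We follow Lubinsky's idea [14] of identifying a limiting kernel through the space of entire functions that it reproduces. Test functions come from discretising the equilibrium measure, as in Totik's work [15]. The exponents come from polynomial inequalities.

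Sect. 2 gives the definitions and results. Sect. 3 relates microscopic limits to the local shape of the density, for the unitary and the chiral unitary ensemble. Sect. 4 derives the thresholds and constructs the examples. Sect. 5 is a short discussion.

## 2 Definitions

Let $H$ be an $N\times N$ Hermitian matrix from the unitary ensemble with weight
$$w(\lambda)=|\lambda|^{2\alpha}e^{-NV(\lambda)},\qquad \alpha>-\tfrac12\ \text{fixed}.$$
The potential $V$ is an even polynomial that may depend on $N$. We assume that its equilibrium measure has support $[-1,1]$. Its density is then
$$\rho=h\rho_0,\qquad \rho_0(\lambda)=\tfrac2\pi\sqrt{1-\lambda^2},$$
where $h$ is an even polynomial of degree $\deg V-2$. The function $A$ of [1] is $2h$. With $g(\lambda)=\int\log(\lambda-t)\rho(t)\,dt$ and a constant $l$, one has (see [7])
$$g'=\tfrac12V'-2h\sqrt{\lambda^2-1},\qquad 2\operatorname{Re}g-V-l\ \begin{cases}=0&\text{on }[-1,1],\\ \le0&\text{on }\mathbb R.\end{cases}\tag{2.1}$$
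Conversely, every even polynomial $h$ that is positive on $\mathbb R$ and has $\int h\rho_0=1$ arises in this way: take $V'$ to be the polynomial part of $4h\sqrt{\lambda^2-1}$. The Gaussian potential $V=2\lambda^2$ has $h=1$.

Fix $\kappa>1$ and $1\le p\le\infty$, and let $\|\cdot\|_p$ be the norm of $L^p(\rho_0)$. The class $\mathcal V_p(d)$ consists of the above potentials with
$$\deg V\le d,\qquad h\ge1/\kappa\ \text{ on }[-1,1],\qquad \|h\|_p\le\kappa .$$
For $p=1$ the last condition is automatic, so $\mathcal V_1(d)$ is the uniform version of the class in [1].

Fix $\lambda_*\in[0,1]$. The cases $\lambda_*=0$, $0<\lambda_*<1$ and $\lambda_*=1$ are the hard edge, the bulk and the soft edge. Put $h_*=h(\lambda_*)$ and
$$\lambda=\lambda_*+sz,\qquad s=\begin{cases}(\pi N\rho(\lambda_*))^{-1},&\lambda_*<1,\\ (2\sqrt2\,Nh_*)^{-2/3},&\lambda_*=1.\end{cases}$$
With $\Psi(z)=e^{-NV(\lambda)/2}\det(\lambda-H)$, the normalised ratios are
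$$R_N(\xi;\zeta)=\Big\langle\prod_{j=1}^L\frac{\Psi(\xi_j)}{\Psi(\zeta_j)}\Big\rangle,\qquad \xi_j\in\mathbb C,\quad\zeta_j\in\mathbb C\setminus\mathbb R .$$
For a fixed potential only the linear Taylor term of $V$ matters in this normalisation. Removing that term alone gives
$$\widehat R_N(\xi;\zeta)=e^{-\frac12NsV'(\lambda_*)\sum_j(\xi_j-\zeta_j)}\Big\langle\prod_{j=1}^L\frac{\det(\lambda_*+s\xi_j-H)}{\det(\lambda_*+s\zeta_j-H)}\Big\rangle .$$

Let $\ell_N(z)=z$ if $\lambda_*=0$, and $\ell_N(z)=1+sz/\lambda_*$ otherwise. Put $\omega_N=|\ell_N|^{2\alpha}$. Let $\mathcal F_N\subset L^2(\omega_N)$ consist of the functions $e^{-NV(\lambda)/2}$ times a polynomial in $z$ of degree less than $N$. Its real symmetric reproducing kernel $K_N$ is the correlation kernel of the rescaled eigenvalues.

We write $K^0,R^0$ for the limits of $K_N,R_N$ for the Gaussian potential. Thus $K^0$ is the Bessel, sine or Airy kernel, and $R^0$ is the universal ratio. All limits are locally uniform in the complex variables. An *affine image* of $K^0$ or $R^0$ is obtained by one real substitution $z\mapsto c_1z+c_2$, $c_1\ne0$, in all arguments. For $K^0$ we also allow a constant factor.

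The thresholds $D_N,\widehat D_N$ and three auxiliary exponents are as follows.

| | $\beta,\gamma,\delta$ | $D_N$ | $\widehat D_N$ |
|---|---|---|---|
| $\lambda_*<1$ | $1,\,1,\,1$ | $N^{2p/(2p+1)}$ | $N^{p/(p+1)}$ |
| $\lambda_*=1$ | $3,\,2,\,2/3$ | $N^{4p/(12p+9)}$ | $N^{p/(3p+9)}$ |

In both rows
$$s\asymp(Nh_*)^{-\delta},\qquad D_N^{\,2\gamma+\beta/p}=N^{2\delta},\qquad \widehat D_N^{\,1+\beta/p}=N^{2\delta-1}.\tag{2.2}$$

**Theorem 1.** *Let $1\le p\le\infty$ and $d_N\ge2$.*

*(a) If $d_N=o(D_N)$, then for every choice of $V_N\in\mathcal V_p(d_N)$ we have $K_N\to K^0$, and $R_N\to R^0$ for every $L$.*

*(b) Otherwise, for each $\varepsilon>0$ there are $V_N\in\mathcal V_p(d_N)$ with $h\ge1-\varepsilon$ on $\mathbb R$ such that, along a subsequence, $K_N\to K$ and $R_N\to R$, where $K$ is not an affine image of $K^0$ and, already for $L=1$, $R$ is not an affine image of $R^0$.*

*(c) If $p<\infty$, the limits in (b) are also the limits for a sequence of quartic ($\lambda_*=0$) or sextic ($\lambda_*>0$) potentials, tending to a potential whose $h$ has a double zero at $\lambda_*$.*

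The double scaling limits in (c) are of the kind described by the Painlevé II equation for $\lambda_*<1$ [10, 11], and by the second member of the Painlevé I hierarchy for $\lambda_*=1$ [12]. We do not use these descriptions.

**Theorem 2.** *Let $1\le p<\infty$ and $d_N\ge2$. If $d_N=o(\widehat D_N)$, then $\widehat R_N\to R^0$ for every $L$ and every choice of $V_N\in\mathcal V_p(d_N)$. Otherwise there are $V_N\in\mathcal V_p(d_N)$ and $\tau>0$ such that, along a subsequence,*
$$\widehat R_N\to R^0\exp\Big(-\tau\sum_j(\xi_j^2-\zeta_j^2)\Big).$$

We use two exact formulas. Write $\mathcal D(\mu)=\det(\mu-H)$, and let $k_N$ be the Christoffel–Darboux kernel of $w$. For $N\ge L$, by [2, 3, 16],
$$\Big\langle\frac{\mathcal D(\mu)}{\mathcal D(\epsilon)}\Big\rangle=1+(\mu-\epsilon)\int\frac{k_N(\mu,x)w(x)}{\epsilon-x}\,dx,\tag{2.3}$$
$$\Big\langle\prod_{j=1}^L\frac{\mathcal D(\mu_j)}{\mathcal D(\epsilon_j)}\Big\rangle=\det\Big[\frac{\langle \mathcal D(\mu_i)/\mathcal D(\epsilon_j)\rangle}{\epsilon_j-\mu_i}\Big]\Big/\det\Big[\frac1{\epsilon_j-\mu_i}\Big].\tag{2.4}$$
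Below, $C,c,k$ denote positive constants independent of $N$, which may change from line to line.

## 3 Microscopic limits from the local shape of the density

Define the *profile* and the rescaled density by
$$a_N(z)=h(\lambda_*+sz)/h_*,\qquad \sigma_N(x)=Ns\,\rho(\lambda_*+sx).$$
Let $J_N$ be the support of $\sigma_N$. Let $J=\mathbb R$ if $\lambda_*<1$, and $J=(-\infty,0]$ if $\lambda_*=1$. In this section we assume only that $h_*>0$, $s\to0$, and

- **(A1)** $a_N\to a$ locally uniformly in $\mathbb C$, and $\inf_Ja>0$;
- **(A2)** $\sigma_N(x)\le C(1+|x|)^C$ on $\mathbb R$.

The Gaussian potential satisfies these with $a=1$.

**Proposition 3.** *(i) Every subsequence has a further subsequence along which $K_N$ and all the $R_N$ converge.*

*(ii) If $a$ is not constant, no limit $K$ is an affine image of $K^0$, and no limit $R$ with $L=1$ is an affine image of $R^0$.*

*(iii) If $a$ is a polynomial, then for given $\lambda_*$ and $\alpha$ the limits depend only on $a$.*

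The function $E_N(z)=\exp N\big(g(\lambda)-\frac12V(\lambda)-\frac12l\big)$ is analytic and zero-free off $J_N$. Put $U_N=\log|E_N|$. This is the logarithmic potential of $\sigma_N$ plus a harmonic function. It vanishes on $J_N$ and is nonpositive on $\mathbb R$.

By (2.1) and (A1), $U_N\to U$ and $\sigma_N\to\sigma$ locally uniformly. Here $U(\bar z)=U(z)$, and $U=\operatorname{Re}G$ in the upper half-plane, where
$$\begin{aligned}G(z)&=-i\int_0^za(t)\,dt,&\sigma&=a/\pi&&(\lambda_*<1),\\ G(z)&=-\int_0^zt^{1/2}a(t)\,dt,&\sigma&=|x|^{1/2}a\,\mathbf 1_J/\pi&&(\lambda_*=1).\end{aligned}$$
The limit of $\omega_N$ is $\omega=|x|^{2\alpha_*}$, with $\alpha_*=\alpha$ at the hard edge and $\alpha_*=0$ otherwise. We also write
$$\Lambda(z)=(1+|z|)^2/|\operatorname{Im}z| .$$

### 3.1 Bounds on the kernel

**Passing to the real axis.** If $f$ is entire, then
$$|f|\le B\Lambda^ke^{U_N}\ \text{ off }\mathbb R\quad\Longrightarrow\quad|f(z)|\le CB(1+|z|)^{k'}e^{U_N(z)}\ \text{ on }\mathbb C,\tag{3.1}$$
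with $C,k'$ independent of $N$ and $f$. To see this, apply the sub-mean inequality to $\log|f|$ on the circle about $z$ of radius $(2+|z|)^{-C}$. The mean of $\log\Lambda$ is $O(\log(2+|z|))$. The mean of $U_N$ exceeds $U_N(z)$ by at most twice the radius times the supremum of $\sigma_N$ on the disc, which is bounded by (A2). The same proof works with $0$ in place of $U_N$.

**Upper bound.** Every $f\in\mathcal F_N$ satisfies
$$|f(z)|\le C\|f\|(1+|z|)^ke^{U_N(z)}.\tag{3.2}$$
Indeed, $f/E_N$ is analytic off $J_N$ and vanishes at infinity. Its boundary values on $J_N$ have modulus $|f|$. The function $\vartheta(z)=z+1-\sqrt{(z+1)^2-1}$ is analytic off $[-2,0]\subset J_N$, and $|\vartheta|\asymp(1+|z|)^{-1}$.

Fix an integer $n\ge|\alpha|$ and put $F=\ell_N^n\vartheta^{2n+2}f/E_N$. Its boundary values are at most $C|f|\omega_N^{1/2}(1+|x|)^{-2}$, so their $L^1$ norm is at most $C\|f\|$. Cauchy's formula gives $|F(z)|\le C\|f\|/|\operatorname{Im}z|$. Since $|\ell_N|\ge c/\Lambda$, we obtain (3.2) from (3.1).

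It follows that $K_N(z,\bar z)\le C(1+|z|)^{2k}e^{2U_N(z)}$, so the $K_N$ form a normal family.

**Test functions.** Define points $x_1,\dots,x_N$ by $\int_{x_j}^\infty\sigma_N=j-\frac12$. Put
$$S_N(z)=c_Ne^{-NV(\lambda)/2}\prod_j(z-x_j),$$
with $c_N>0$ chosen so that $|S_N(i)|=e^{U_N(i)}$. In the upper half-plane, $\arg(S_N/E_N)$ is a bounded harmonic function with boundary values
$$\pi\Big(\#\{j:x_j>x\}-\int_x^\infty\sigma_N\Big)\in\big[-\tfrac\pi2,\tfrac\pi2\big].$$
So $S_N/E_N$ maps the upper half-plane into the right half-plane. The hyperbolic distance from $i$ to $z$ is at most $\log\Lambda(z)$, and the Schwarz–Pick lemma gives
$$\Lambda^{-1}e^{U_N}\le|S_N|\le\Lambda e^{U_N}.\tag{3.3}$$
By (3.1), also $|S_N|\le C(1+|z|)^ke^{U_N}$.

Pass to a subsequence along which $K_N\to K$ and $S_N\to S$. The zeros of $S$ are real. They are simple and infinite in number, because consecutive zeros of $S_N$ enclose unit mass, $\sigma_N\to\sigma$, and $\int\sigma=\infty$.

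Fix $m\ge k+|\alpha|+1$. Divide $S$ by the linear factors of $m$ of its zeros, and divide $S_N$ by those of the zeros converging to them. Call the quotients $T$ and $T_N$. Then $T_N\in\mathcal F_N$ and $|T_N(x)|\le C(1+|x|)^{-|\alpha|-1}$ on $\mathbb R$. Hence
$$T_N\,\omega_N^{1/2}\to T\,\omega^{1/2}\quad\text{in }L^2(\mathbb R).\tag{3.4}$$
For $\lambda_*>0$ and $\alpha<0$, the region $|\ell_N|<\frac12$ around the singularity of $\omega_N$ contributes only $O(s)$ to the squared norm. The convergence (3.4) persists if one more zero is divided out.

Now $K_N(z,\bar z)\ge|T_N(z)|^2/\|T_N\|^2$. Together with (3.2) and (3.3), this gives
$$\log K(z,\bar z)=2U(z)+O(\log\Lambda(z)).\tag{3.5}$$

### 3.2 The ratios

Let $q$ be a polynomial of degree less than $N$. The kernel $k_N$ reproduces $(q(\epsilon)-q(x))/(\epsilon-x)$ as a function of $x$. Multiplying (2.3) by $q(\epsilon)$ and rescaling, we find for $L=1$ and every $f\in\mathcal F_N$ that
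$$f(\zeta)R_N(\xi;\zeta)=f(\xi)+(\xi-\zeta)\int\frac{K_N(\xi,x)f(x)}{\zeta-x}\,\omega_N(x)\,dx.\tag{3.6}$$

Take $f=T_N$. The functions $K_N(\xi,\cdot)\omega_N^{1/2}$ are bounded in $L^2$ and converge pointwise, so they converge weakly. By (3.4), $R_N$ converges to the function $R$ given by (3.6) with $K,T,\omega$ in place of $K_N,f,\omega_N$. The convergence is locally uniform by Vitali's theorem. Formula (2.4) gives convergence for all $L$, first at distinct points and then everywhere by Cauchy's formula. This proves (i).

Suppose that $K$ is an affine image of $K^0$. Applying (3.5) to both kernels gives
$$U(z)=U^0(c_1z+c_2)+O(\log\Lambda(z)),$$
where $U^0$ corresponds to $a=1$. If $\lambda_*<1$, the means of $|\operatorname{Im}\int_0^za|$ over circles are $O(|z|)$, so $\int_0^z a$ is linear. If $\lambda_*=1$, the means of $|\operatorname{Re}G(u^2)|$ over circles are $O(|u|^3)$. The entire function $G(u^2)=-2\int_0^uv^2a(v^2)\,dv$ is then a cubic. In both cases $a$ is constant.

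Finally, the jump of $R(\xi;\cdot)$ across the real axis at $x$ is $-2\pi i(\xi-x)K(\xi,x)\omega(x)$. If $R$ is an affine image of $R^0$, we compare jumps. Since both kernels are symmetric, $\omega(c_1x+c_2)/\omega(x)$ must be constant, and $K$ is an affine image of $K^0$. This proves (ii).

### 3.3 Polynomial profiles

Let $a$ be a polynomial. Let $\mathcal F$ be the space of entire $f\in L^2(\omega)$ such that $|f|\le C_f(1+|z|)^{k_f}e^U$ for some $C_f,k_f\ge0$. Let $\mathcal M$ be the closed span in $L^2(\omega)$ of the functions $T(z)/(z-x)$, where $x$ runs over the zeros of $T$. We shall show that
$$\mathcal F\subset\mathcal M.\tag{3.7}$$

This implies (iii). By (3.4), the reproducing identity and (3.6) pass to the limit for finite combinations of the $T(z)/(z-x)$. As $\|K(\xi,\cdot)\|$ is locally bounded, $L^2$ convergence of such combinations implies locally uniform convergence. So both identities extend to all $f\in\mathcal F$. By (3.2) and Fatou's lemma, $K(\xi,\cdot)\in\mathcal F$. Thus $K$ is the reproducing kernel of $\mathcal F$, and (3.6) determines $R$. The space $\mathcal F$ does not depend on the sequence or subsequence.

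**Step 1: rapidly decaying functions lie in $\mathcal M$.** Let $f\in\mathcal F$ satisfy $|f|\le C(1+|z|)^{-m-2}e^U$, and let $u\perp\mathcal M$. The function
$$\Theta(z)=\frac1{T(z)}\int\bar u(x)\,\frac{f(x)T(z)-T(x)f(z)}{x-z}\,\omega(x)\,dx$$
is entire, because the integral vanishes at the zeros of $T$. By (3.3), $|f/T|\le C\Lambda(1+|z|)^{-2}$. Hence $|\Theta|\le C\Lambda^2$, and $\Theta$ is a polynomial by (3.1) with $0$ in place of $U_N$. Moreover,
$$\Theta(iy)=\frac iy\int\bar uf\omega+o(1/y),\qquad y\to\infty.$$
So $\Theta=0$ and $u\perp f$, which shows that $f\in\mathcal M$.

**Step 2: a multiplier.** Fix an integer $n\ge1$. For large $Y$ we construct an entire function $B_Y$ with
$$|B_Y(z)|\le C(1+|z|/Y)^{-n}e^{U(z)}\quad\text{on }\mathbb C,\tag{3.8}$$
which satisfies the reverse inequality for $\operatorname{Im}z\ge1$. The constants are independent of $Y$. Similar multipliers are used in [17].

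Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put
$$\Phi(t)=\int_0^t\sigma+n\chi(t/Y),\qquad b=\lfloor\Phi+\tfrac12\rfloor-\Phi .$$
For large $Y$ we have $\sigma/2\le\Phi'\le\sigma$. On $J\cap\{|t|\ge1\}$ the function $\sigma$ is bounded below and piecewise monotone, and $|\sigma'|\le C\sigma$. Also $|\Phi''|\le|\sigma'|+CY^{-2}\mathbf 1_{[-2Y,-Y]}$. On this set, therefore, the supremum and the total variation of $1/\Phi'$ are bounded. On its intersection with $[x-1,x+1]$ both are $O(\Delta)$, where $\Delta=1/(1+\sigma(x))$.

The function $b$ is a periodic function of $\Phi$ with mean zero, and it vanishes off $J$. Integration by parts, with the trivial bound on $[-1,1]$, shows that
$$\Big|\int_Ib\,\Big|\le C\ \text{ for all intervals }I,\qquad\Big|\int_Ib\,\Big|\le C\Delta\ \text{ for }I\subset[x-1,x+1].\tag{3.9}$$

For $z=x+iy$ with $y>0$, define
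$$\log B_Y(z)=G(z)+n\int\log(z/Y-u)\,d\chi(u)+\int\frac{b(t)}{z-t}\,dt .$$
On the real axis the imaginary part of this expression is $-\pi\lfloor\Phi+\frac12\rfloor$. By Schwarz reflection, $B_Y$ extends to an entire function with simple zeros at the jumps.

The second term has real part $-n\log(1+|z|/Y)+O(1)$. In the third term, the range $|t-x|>\Delta$ contributes $O(1)$, by (3.9) and integration by parts. The remaining range contributes $O(1)$ if $y\ge1$. For every $y>0$ its real part is
$$\int_0^\Delta\big(b(x-u)-b(x+u)\big)\frac{u\,du}{u^2+y^2}\le\int_0^\Delta\frac{\Phi(x+u)-\Phi(x-u)}u\,du\le C,$$
because $\lfloor\Phi+\frac12\rfloor$ is nondecreasing. This proves (3.8) and its reverse.

**Step 3: rapidly decaying functions are dense.** Let $f\in\mathcal F$. A polynomially bounded analytic function in a half-plane, continuous up to the boundary and square integrable there, belongs to $H^2$. It is therefore $o(|z|^{-1/2})$ along interior rays. Apply this to $(z+i)^{\alpha_*}fe^{-G}$ if $\lambda_*<1$, and to $u^{1/2}f(u^2)e^{-G(u^2)}$ on $\operatorname{Re}u>0$ if $\lambda_*=1$. In both cases
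$$|f(iy)|e^{-U(iy)}=o(y^{-\alpha_*-1/2}).$$

Take $n\ge k_f+m+2+|\alpha|$. Let $\Pi$ be the polynomial of degree less than $n$ that interpolates $f/B_Y$ at $iY,2iY,\dots,niY$. Then
$$|\Pi(z)|\le o(Y^{-\alpha_*-1/2})(1+|z|/Y)^{n-1}.$$
The function
$$f_Y(z)=\big(f(z)-\Pi(z)B_Y(z)\big)\prod_{j=1}^n\Big(1-\frac z{ijY}\Big)^{-1}$$
is entire and satisfies the hypothesis of Step 1. As $Y\to\infty$, its first term tends to $f$ in $L^2(\omega)$ by dominated convergence. Since $U\le0$ on $\mathbb R$, the squared norm of its second term is at most
$$o(Y^{-2\alpha_*-1})\int(1+|x|/Y)^{-2n-2}|x|^{2\alpha_*}dx=o(1).$$
This proves (3.7) and completes the proof of Proposition 3. ∎

### 3.4 The chiral unitary ensemble

Take $N=2n$, $\alpha=\nu+\frac12$ and $\lambda_*=0$. As in [1], the chiral ensemble of $n$ eigenvalues with weight $y^\nu e^{-2nV(\sqrt y)}$ corresponds to the even functions in $\mathcal F_N$. Its kernel is $K_N(\xi,\eta)+K_N(\xi,-\eta)$, and we put $\Psi(z)=e^{-NV(sz)/2}\prod_i(s^2z^2-y_i)$.

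Identity (3.6) holds for even $f$, with the integral over $x>0$ and with $\xi,\zeta,x$ replaced by their squares in the two rational factors. The function $S_N$ is even, and so is $T_N$ if zeros are removed in symmetric pairs. Hence (3.5) holds for the chiral kernel as well. Taking even parts in Sect. 3.3, we obtain Proposition 3 for the chiral ensemble, with dilations in place of affine maps. The proof of Theorem 1 below then applies to its hard edge.

## 4 Universality and its breakdown

Let $V\in\mathcal V_p(d)$, and put
$$M=d^{\beta/p},\qquad r=d^{-\gamma}.$$
If $\lambda_*<1$, let $I$ be a fixed compact subinterval of $(-1,1)$ with $\lambda_*$ in its interior. If $\lambda_*=1$, let $I=[-1,1]$. We first show that, for each fixed $B$ and all large $d$,
$$|h(\lambda)|\le C_BM\qquad\text{if }\operatorname{dist}(\lambda,I)\le Br,\tag{4.1}$$
$$|h'(\lambda_*)|\le C\sqrt{h_*M}/r,\tag{4.2}$$
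$$|V''(\lambda)|\le CMd\qquad\text{if }|\lambda-\lambda_*|\le r/2.\tag{4.3}$$
By Cauchy's estimate, (4.1) implies $|h^{(j)}|\le CMr^{-j}$ on the same sets. The inequalities of Bernstein and Markov used below can be found in [18].

### 4.1 The hard edge and the bulk

The trigonometric polynomial $F(\theta)=h(\cos\theta)\sin^2\theta$ has degree at most $d$ and bounded $L^p$ norm. By Bernstein's inequality, $|F|\ge\frac12\max|F|$ on an interval of length $1/d$. Hence $\max|F|\le Cd^{1/p}$. Since $|F(\theta)|\le e^{d|\operatorname{Im}\theta|}\max|F|$, we obtain (4.1).

For $0<u\le r$, positivity of $h$ and Taylor's formula give
$$0\le h_*\pm u\,h'(\lambda_*)+CMu^2/r^2.\tag{4.4}$$
Taking $u=cr\sqrt{h_*/M}$ yields (4.2).

For (4.3), use $V''=2g''+4(h\sqrt{\lambda^2-1})'$ on the circle $|\lambda-\lambda_*|=r$. The second term is $O(Md)$. The first satisfies $|g''|\le\int\rho(t)|\lambda-t|^{-2}dt\le CM/|\operatorname{Im}\lambda|$. Thus
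$$|V''(\lambda)|\,|\operatorname{Im}\lambda|\le CMdr.\tag{4.5}$$
On this circle $|(\lambda-\lambda_*)^2-r^2|=2r|\operatorname{Im}\lambda|$. The maximum principle applied to $((\lambda-\lambda_*)^2-r^2)V''$ gives (4.3).

### 4.2 The soft edge

By Markov's inequality, $h\ge\frac12\max_{[-1,1]}h$ on a subinterval of length $1/(2d^2)$. Such an interval has $\rho_0$-mass at least $cd^{-3}$, so
$$\max_{[-1,1]}h\le Cd^{3/p}.\tag{4.6}$$
A point within $Bd^{-2}$ of $[-1,1]$ is $\cos\theta$ with $|\operatorname{Im}\theta|\le C_B/d$. This gives (4.1) as before.

Inequality (4.4) with the minus sign follows from $h(1-u)\ge0$. For the other sign we use the inequality in (2.1), which says that
$$\int_0^uh(1+t)\sqrt{t(2+t)}\,dt\ge0 .$$
The mean of $t$ against this increasing weight is at least $u/2$. So if $h'(1)<0$, then $0\le h_*+\frac u2h'(1)+CMu^2/r^2$. Again (4.2) follows.

On the circle $|\lambda-1|=r$ we have $(h\sqrt{\lambda^2-1})'=O(Mr^{-1/2})$ and $\rho(t)\le CM(r^{1/2}+|\lambda-t|^{1/2})$. Thus $|g''|\le CMr^{1/2}/|\operatorname{Im}\lambda|$. As $r^{1/2}=dr$, we recover (4.5), and hence (4.3).

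### 4.3 Below the threshold

Suppose that $d\to\infty$ and $d=O(D_N)$. By (2.2),
$$\eta_N:=M^{1/2}N^{-\delta}/r=(d/D_N)^{\gamma+\beta/(2p)}$$
is bounded. Since $h_*\ge1/\kappa$, we have $s\le CN^{-\delta}$, and so $s/r\le C\eta_NM^{-1/2}$. Taylor's formula with (4.1) and (4.2) gives
$$|a_N(z)-1|\le C_B\big(\eta_N|z|+\eta_N^2|z|^2\big)\qquad\text{if }\operatorname{dist}(\lambda_*+sz,I)\le Br.\tag{4.7}$$
For suitable $B$ this covers any fixed disc, so the $a_N$ form a normal family. Moreover $a_N'''=O(M^{-1/2})$ on compact sets. For $p<\infty$, every limit is therefore a polynomial of degree at most two.

Condition (A2) holds where $\lambda_*+sx\in I$, by (4.7). The rest of $J_N$ is empty if $\lambda_*=1$. If $\lambda_*<1$, then on the rest of $J_N$ we have $|x|\ge cN$, while $\sigma_N\le CN^3$ by (4.6). So (A2) holds everywhere.

Now let $d_N=o(D_N)$. We may enlarge $d_N$ to be at least $\log N$. Then $\eta_N\to0$ and $a_N\to1$. By Proposition 3(i) and (iii), the limits are those of the Gaussian potential. This proves Theorem 1(a).

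For Theorem 2, put
$$Q_N(z)=\tfrac N2\big(V(\lambda_*+sz)-V(\lambda_*)-sV'(\lambda_*)z\big),$$
so that $\widehat R_N=R_N\exp\sum_j(Q_N(\xi_j)-Q_N(\zeta_j))$. By (4.3) and (2.2),
$$|Q_N''(z)|\le C(d/\widehat D_N)^{1+\beta/p}\qquad\text{for }|z|\le r/(2s).\tag{4.8}$$
For $p<\infty$ we have $\widehat D_N=o(D_N)$ and $r/s\to\infty$. Thus $d_N=o(\widehat D_N)$ implies both $R_N\to R^0$ and $Q_N\to0$. This proves the first half of Theorem 2.

### 4.4 Examples at the threshold

We add a small amount of mass in narrow peaks next to $\lambda_*$, so that $\lambda_*$ lies at the bottom of a steep valley.

Write $\lambda_*=\cos\theta_*$ with $0\le\theta_*\le\pi/2$. For an integer $m\ge1$ define
$$W(\cos\theta)=\sum_\pm\Big(\frac{\sin m(\theta\pm\theta_*)}{m\sin(\theta\pm\theta_*)}\Big)^2 .$$
This is an even polynomial of degree at most $2m-2$, with $1\le W(\lambda_*)\le2$. For $0\le\theta\le\pi/2$ and $u=|\theta-\theta_*|$, it satisfies $W\le C(1+mu)^{-2}$, and $W\ge c$ when $u\le1/m$. Put
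$$P=qW^4,\qquad q(\lambda)=\begin{cases}\lambda^2,&\lambda_*=0,\\(\lambda^2-\lambda_*^2)^2,&\lambda_*>0.\end{cases}$$
Then $P$ is even and nonnegative on $\mathbb R$. It has a double zero at $\lambda_*$, with $P''(\lambda_*)\asymp1$. Since $q\le Cu^{2\gamma}$ and $\rho_0\,|d\lambda|\le Cu^{\beta-1}d\theta$, we find
$$\|P\|_p\le Cm^{-2\gamma-\beta/p}.$$

Let $t=c_0m^{2\gamma+\beta/p}$, with $c_0>0$ fixed so small that $t\|P\|_p\le\min(\varepsilon,\kappa-1)$. Define
$$h=\frac{1+tP}{1+t\|P\|_1}.\tag{4.9}$$
Then $\int h\rho_0=1$, $\|h\|_p\le\kappa$, and $h\ge\max(1-\varepsilon,1/\kappa)$ on $\mathbb R$. The corresponding potential belongs to $\mathcal V_p(8m)$. Furthermore $h_*\asymp1$, $s\asymp N^{-\delta}$, and
$$a_N(z)=1+tP(\lambda_*+sz).$$

**Proof of Theorem 1(b).** Along a subsequence $d_N\ge cD_N$. On it use (4.9) with $m=\lfloor cD_N/8\rfloor$, and use the Gaussian potential for the other $N$. By Sect. 4.3, applied with $d=8m$, condition (A2) holds and $a_N\to a$ along a further subsequence. We have $a\ge1$ on $\mathbb R$. By (2.2),
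$$a_N''(0)\asymp ts^2\asymp(m/D_N)^{2\gamma+\beta/p}\asymp1 .$$
So $a$ is not constant, and Proposition 3(i) and (ii) apply. ∎

**Proof of Theorem 1(c).** For $p<\infty$ the limit $a$ has degree at most two, and $a'(0)=0$. Hence $a(z)=1+\tau z^2$ with $\tau>0$. Compare this with the quartic or sextic potentials given by
$$h=\frac{e_N+q}{e_N+\|q\|_1},\qquad e_N>0 .$$
For these, $s\asymp(Ne_N)^{-\delta}$. By continuity we can choose $e_N\asymp N^{-2\delta/(2\delta+1)}$ such that $s^2q''(\lambda_*)=2\tau e_N$. Then $s\to0$, and the profile $1+q(\lambda_*+sz)/e_N$ tends to $1+\tau z^2$. It is at most $C(1+x^2)$ on $J_N$, so (A2) holds. By Proposition 3(iii), the two sequences have the same limits. ∎

**Proof of the second half of Theorem 2.** Along a subsequence $d_N\ge c\widehat D_N$. Use (4.9) with $m=\lfloor c\widehat D_N/8\rfloor$. As $m=o(D_N)$, we have $R_N\to R^0$. Since $P$ has a double zero at $\lambda_*$, (2.1) gives
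$$(1+t\|P\|_1)\,V''(\lambda_*)=4-2t\int\frac{P(x)\rho_0(x)}{(x-\lambda_*)^2}\,dx\le4-c\,tm^{-\beta}.$$
For the inequality we kept only the range $u\le1/m$. Now $2\gamma-\beta=1$ in both regimes, so $tm^{-\beta}\asymp m^{1+\beta/p}$. By (2.2), $Q_N''(0)=\frac12Ns^2V''(\lambda_*)\le-c$ for large $N$.

By (4.8) with $d=8m$ and Liouville's theorem, $Q_N''$ tends to a constant along a further subsequence. This constant is negative, so $Q_N\to-\tau z^2$ with $\tau>0$. ∎

## 5 Discussion

Under the uniform version of the hypotheses of [1], the fixed degree can be replaced by $d=o(N^{2/3})$ at the hard edge and in the bulk, and by $d=o(N^{4/21})$ at the soft edge. No larger range is possible. The range $d=o(N)$ suggested by the exact differential equation is reached among our classes only for $p=\infty$, and only away from the soft edge.

The examples show that a positive lower bound on $h$ does not by itself exclude multicritical behaviour. What matters is the variation of $h/h_*$ over one level spacing. A polynomial of moderate degree can make this variation of order one while moving an arbitrarily small fixed fraction of the mass. The examples are adapted to the chosen point $\lambda_*$.

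We have proved the positive statements only for ratios with equally many determinants in numerator and denominator, and without a rate of convergence. The negative statements already hold for a single ratio, so they limit any extension to general ratios. It would be interesting to know whether the orthogonal and symplectic ensembles have the same thresholds.
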